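\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\LS}{\mathrm{LS}}
\newcommand{\sfA}{\mathsf{A}}
\newcommand{\sfD}{\mathsf{D}}
\newcommand{\sfN}{\mathsf{N}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\ii}{\mathsf{i}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}
\title{Exact Asymptotics of the Lov\'asz and Lov\'asz--Schrijver Bounds\\ for Codes Correcting a Fixed Number of Deletions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a fixed alphabet size $q$ and a fixed number of deletions $s$, the Lov\'asz number of the confusability graph of the deletion channel is shown to be $(c_{q,s}+o(1))q^n/n^s$ as the string length $n$ grows. The constant $c_{q,s}$ is the infimum of the means, under the geometric distribution with ratio $1/q$, of the monic polynomials of degree $s$ that are nonnegative on the nonnegative integers. The same formula holds for Schrijver's bound, and for up to $n^{1-\zeta}$ rounds of the Lov\'asz--Schrijver semidefinite hierarchy, for any fixed $\zeta\in(0,1)$.

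Consequently, none of these relaxations improves the order of magnitude of the linear programming bound of Kulkarni and Kiyavash, and they improve its leading constant if and only if $s>q$. In particular they cannot improve the leading term of the single-deletion bound $\frac{q^n-q}{(q-1)(n-1)}$. In some cases, such as six binary or four ternary deletions, the formula improves the upper bound of Cullina and Kiyavash on the size of a code.

The lower bounds concern the values of the relaxations; no new codes are constructed.
\end{abstract}

\section{Introduction}
The \emph{$s$-deletion channel} takes a string of length $n$ over an alphabet of size $q$ and removes $s$ of its symbols, at places unknown to the receiver. Two inputs are \emph{confusable} if they can produce the same output. An \emph{$s$-deletion correcting code} is a set of pairwise non-confusable strings, that is, an independent set in the confusability graph $L_{q,s,n}$. We write $\mathcal C^*_{q,s,n}$ for a largest such code. Throughout this paper $q\ge2$ and $s\ge1$ are fixed and $n\to\infty$.

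Consider first a single deletion. Kulkarni and Kiyavash~\cite{KK} viewed a code as a matching in a hypergraph, and obtained $|\mathcal C^*_{q,1,n}|\le\frac{q^n-q}{(q-1)(n-1)}$ from the linear programming relaxation of the matching problem. For $q\geq 3$ this is asymptotically $q/(q-1)$ times the size guaranteed by the codes of Tenengolts~\cite{Ten}. For general $s$ the same relaxation gives
\begin{equation}\label{eq:KK}
|\mathcal C^*_{q,s,n}|\le\Big(\frac{s!}{(q-1)^s}+o(1)\Big)\frac{q^n}{n^s}.
\end{equation}

It is natural to ask how much a stronger relaxation would gain. The obvious candidate is the Lov\'asz number $\vartheta$. Kulkarni and Kiyavash mention its numerical values for short strings~\cite{SloaneWeb} and note that no expression accompanies them. They also recall Sloane's remark~\cite{Sloane} that Delsarte's method has no evident counterpart here, because the edit metric does not come from an association scheme.

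We answer this question to first order. Let $Y$ be a random variable with $\Pr(Y=t)=(1-1/q)q^{-t}$ for $t\in\mathbb Z_+=\{0,1,\dots\}$, and put
\begin{equation}\label{eq:c}
c_{q,s}=\inf\{\E P(Y):\ P\text{ monic of degree }s,\ P\ge0\text{ on }\mathbb Z_+\}.
\end{equation}
We prove that
\[
\vartheta(L_{q,s,n})=(c_{q,s}+o(1))\,q^n/n^s .
\]
The same holds for Schrijver's refinement $\vartheta'$, which is the analogue of Delsarte's bound for an arbitrary graph. It continues to hold after $n^{1-\zeta}$ rounds of the Lov\'asz--Schrijver semidefinite hierarchy, for any fixed $\zeta\in(0,1)$.

The constant $c_{q,s}$ is positive, so none of these relaxations can improve the exponent of $n$ in \eqref{eq:KK}. It equals $s!/(q-1)^s$ exactly when $s\le q$. In that range the elementary bound of~\cite{KK} is asymptotically as strong as all of them, and as strong as the fractional matching bound of any other hypergraph that describes the same codes. For $s>q$ the constant can be lowered, and \eqref{eq:c} says by exactly how much.

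The proof shows that, near a typical string, $L_{q,s,n}$ behaves asymptotically like an association scheme whose eigenvalues are given by Meixner polynomials. This yields a matrix that nearly solves the semidefinite program. A near solution is not sufficient, because repairing the errors edge by edge would cost far more than the value we are trying to certify. We remove them by a duality argument that rests on a count of closed walks. The matching upper bound comes from a commutation relation between insertion and deletion.

\subsection{Related work}
The binary case of \eqref{eq:KK} is due to Levenshtein~\cite{Lev}. The fractional transversal of~\cite{KK} for one deletion was refined by Fazeli et al.~\cite{FVY} and by Cullina and Kiyavash~\cite{CK2}. Chee, Vu and Vu~\cite{CVV} recently showed that the binary single-deletion linear program has value $2^n/(n+1)$ up to an exponentially small relative error, and bounded this error from below. These results concern lower-order terms and one particular linear program.

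For multiple deletions, the best published asymptotic upper bound known to us is that of Cullina and Kiyavash~\cite{CK}. By packing the outputs of $s-b$ deletions and $b$ insertions, they replace the constant in \eqref{eq:KK} by
\begin{equation}\label{eq:CK}
\bar c_{q,s}=\min_{0\le b\le s}\frac{(s-b)!\,b!\,q^b}{(q-1)^s}.
\end{equation}
We show that $c_{q,s}\le\bar c_{q,s}$ and that the inequality can be strict. On the side of constructions, Alon et al.~\cite{Alon} improved the greedy bound by a logarithmic factor, and En Gad~\cite{EnGad} by a polynomial factor. We know of no published construction of order $q^n/n^s$ for $s\ge2$, so known codes do not give the order of $\vartheta$. For the Hamming metric, lower bounds on Delsarte's program go back to Samorodnitsky~\cite{Sam}; see also Salmon~\cite{Salmon}. We are not aware of a counterpart for deletions.

Several of our tools are adapted from earlier work. The use of strings without long repeats to count short cycles follows Alon et al.~\cite{Alon}. Testing against the square of a signed adjacency matrix is modeled on vector constructions for Max-Cut~\cite{Carlson,BJS}. Passing from a semidefinite solution to many Lov\'asz--Schrijver rounds by repeated conditioning follows Feige and Krauthgamer~\cite{FK}. Commutation relations between up and down operators are the subject of Stanley's differential posets~\cite{Stanley}. The geometric distribution and the Meixner polynomials also arise as limits for Johnson graphs~\cite{HO}, and \eqref{eq:c} is a discrete moment problem of the kind studied by Pr\'ekopa~\cite{Prekopa}.

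\subsection{Organization}
Section~\ref{sec:pre} defines the relaxations and gives a dual description of $c_{q,s}$. Section~\ref{sec:walks} counts walks between typical strings. The lower bound is proved in Section~\ref{sec:lower} and the upper bound in Section~\ref{sec:upper}. Section~\ref{sec:num} evaluates the constant, and Section~\ref{sec:disc} discusses what remains open.

\section{Preliminaries}\label{sec:pre}
Let $\Fq=\{0,\dots,q-1\}$. For a string $x$, let $D_s(x)$ and $I_s(x)$ be the sets of strings obtained from $x$ by $s$ deletions and by $s$ insertions, and let $r(x)$ be its number of runs. If $x$ has length $m$, then (see~\cite{KK})
\begin{equation}\label{eq:sizes}
|D_1(x)|=r(x),\qquad |I_1(x)|=(q-1)m+q .
\end{equation}
For $x,y\in\Fq^n$, let $j(x,y)$ be the least $j$ with $D_j(x)\cap D_j(y)\ne\emptyset$. The least number of insertions and deletions that turn $x$ into $y$ is $2j(x,y)$. The strings are adjacent in $L_{q,s,n}$ if $1\le j(x,y)\le s$. All degrees in this graph are $O(n^{2s})$.

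We use the abbreviations
\[
\theta=\frac{q-1}{q},\qquad \mu=\frac1{q-1},\qquad \kappa=(q-1)\theta n,\qquad (t)_h=t(t-1)\cdots(t-h+1).
\]
The notation $\Ot(\cdot)$ hides powers of $\log n$. Implied constants may depend on anything declared fixed, but all estimates are uniform in the strings involved. For symmetric matrices, $\langle M,K\rangle=\sum_{x,y}M(x,y)K(x,y)$. This is nonnegative when both matrices are positive semidefinite.

\subsection{Background on semidefinite relaxations}
Let $G$ be a graph with vertex set $V$ and independence number $\alpha(G)$.

\begin{definition}[\cite{Lovasz,Schrijver}]
The \emph{Lov\'asz number} $\vartheta(G)$ is the maximum of $\one^\top X\one$ over matrices $X\succeq0$ of trace $1$ that vanish on adjacent pairs. \emph{Schrijver's bound} $\vartheta'(G)$ is the same maximum with the added condition that all entries of $X$ are nonnegative.
\end{definition}

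\begin{definition}[\cite{LS}]\label{def:LS}
Let $Q_0$ be the set of $z\in[0,1]^V$ with $z_x+z_y\le1$ for all adjacent $x,y$. A vector $z\in[0,1]^V$ belongs to $Q_{k+1}$ if there is a symmetric matrix $Z\succeq zz^\top$ with diagonal $z$ whose columns $Z_x$ satisfy
\[
Z_x\in z_xQ_k,\qquad z-Z_x\in(1-z_x)Q_k\qquad\text{for all }x\in V .
\]
The value of the \emph{Lov\'asz--Schrijver hierarchy} after $k$ rounds is $\LS_k(G)=\max_{z\in Q_k}\one^\top z$.
\end{definition}

\begin{lemma}\label{lem:chain}
Let $k\ge1$, and let $\mathcal H$ be any hypergraph with line graph $G$ and fractional matching number $\nu^*(\mathcal H)$. Then
\[
\alpha(G)\le\LS_k(G)\le\LS_1(G)\le\vartheta'(G)\le\vartheta(G)\le\nu^*(\mathcal H).
\]
\end{lemma}
\begin{proof}
The sets $Q_k$ decrease and contain the indicator of every independent set~\cite{LS}. For a nonzero $z\in Q_1$, the matrix $Z$ is nonnegative and vanishes on adjacent pairs. Hence $Z/\one^\top z$ is feasible for $\vartheta'$, with value at least $\one^\top z$. Finally, a fractional transversal of $\mathcal H$ is a fractional clique cover of $G$, and the weight of such a cover is at least $\vartheta(G)$~\cite{Lovasz}.
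\end{proof}

\subsection{The moment problem}
The monic Meixner polynomials for the distribution of $Y$ are
\[
p_j(t)=\frac{j!}{(q-1)^j}\sum_{i=0}^j(-1)^{j-i}\binom ji q^i\binom{t+j-i}{j},\qquad j\geq 0.
\]

\begin{lemma}\label{lem:meixner}
We have $\E[(Y)_h\,p_j(Y)]=0$ for $h<j$, and
\[
\E[(Y)_h\,p_j(Y)]=\Big(\frac n\kappa\Big)^j\frac{h!^2}{(h-j)!}\,\mu^{h-j}\qquad\text{for }h\ge j .
\]
In particular $\E(Y)_h=h!\mu^h$.
\end{lemma}
\begin{proof}
For $0\le i\le j$ we have $\sum_{t\ge0}q^{i-t}\binom{t+j-i}{j}z^t=z^i(1-z/q)^{-j-1}$. Summing over $i$ and putting $z=1+u$ gives
\[
\E[p_j(Y)(1+u)^Y]=j!\,(n/\kappa)^j\,u^j(1-\mu u)^{-j-1}.
\]
Now compare the coefficients of $u^h$.
\end{proof}

\begin{lemma}\label{lem:dual}
For every $\epsilon>0$ there is a polynomial $f$, nonnegative on $\mathbb R$, such that the vector $(\E[f(Y)p_j(Y)])_{j=0}^s$ differs from $(1,0,\dots,0,-c_{q,s})$ by less than $\epsilon$ in every coordinate.
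\end{lemma}
\begin{proof}
Suppose not. Then $(1,0,\dots,0,-c_{q,s})$ can be separated from the closure of the convex cone formed by these vectors. This gives a polynomial $P=\sum_{j\le s}u_jp_j$ with $u_0<c_{q,s}u_s$ and $\E[g(Y)^2P(Y)]\ge0$ for every polynomial $g$.

The measure $(1+|P(t)|)q^{-t}$ on $\mathbb Z_+$ has a finite exponential moment, so polynomials are dense in its $L^2$ space. Letting $g$ approximate the indicator of a point shows that $P\ge0$ on $\mathbb Z_+$. Hence $u_0=\E P(Y)\ge0$, and therefore $u_s>0$. The polynomial $P/u_s$ is then admissible in \eqref{eq:c} and has mean less than $c_{q,s}$, a contradiction.
\end{proof}

\section{Walks between typical strings}\label{sec:walks}
\subsection{Typical strings and scripts}
Put $\ell=\lceil(s+3)\log_qn\rceil$.

\begin{definition}
A string $x\in\Fq^n$ is \emph{typical} if its substrings of length $\ell$ at different positions are different and $|r(x)-\theta n|\le n^{2/3}$. The set of typical strings is denoted by $\T$.
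\end{definition}

In a random string, two given windows of length $\ell$ agree with probability $q^{-\ell}$, whether or not they overlap. Also $r(x)-1$ is binomial with parameters $n-1$ and $\theta$. The union bound and Hoeffding's inequality give
\begin{equation}\label{eq:atyp}
|\Fq^n\setminus\T|=O(q^n/n^{s+1}).
\end{equation}
Note that every run of a typical string has length at most $\ell$.

A \emph{walk} is a sequence of strings, each obtained from the previous one by one deletion or one insertion. Its \emph{type} is the corresponding word in the letters $\dd$ and $\ii$.

To locate the steps of a walk from $x$, place $x_i$ in a cell numbered $i$. An \emph{edit} deletes a symbol from one cell or inserts a symbol into one cell, and the number of that cell is its \emph{site}. A \emph{script} on $x$ is a sequence of edits. Concatenating the cells after each edit produces a walk, and every walk from $x$ arises in this way. All scripts below have bounded length, so only $O(1)$ of them have a given sequence of sites.

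The \emph{$\Lambda$-clusters} of a collection of edits are the classes obtained by linking any two edits whose sites differ by at most $\Lambda$. The \emph{interval} of a cluster consists of the cells from its first site to its last.

\begin{lemma}\label{lem:rigid}
Let $x$ be typical, let $\Lambda\ge2\ell$, and let $n$ be large. Suppose that two scripts $A,B$ on $x$, of bounded length, end at the same string. Then, for each $\Lambda$-cluster of the edits of $A$ and $B$ together, both scripts leave the same string in the interval of that cluster.
\end{lemma}
\begin{proof}
The untouched cells between two consecutive clusters hold a substring $u$ of $x$ of length at least $2\ell$. Each script places $u$ somewhere in the final string, and the two places differ by some $t=O(1)$. If $t\ne0$, then $u$ has period $|t|\le\ell$, so it contains two equal substrings of length $\ell$. This is impossible, so $t=0$. The untouched prefix and suffix also occupy the same places under both scripts. Hence so does each interval.
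\end{proof}

\begin{definition}
A pair of typical strings is \emph{separated} if some shortest script from one of them to the other has its sites pairwise more than $\ell^2$ apart. Every pair $(x,x)$ is separated.
\end{definition}

\subsection{The number of walks}
Let $w$ be a word with $h$ letters $\dd$ and $h$ letters $\ii$, and let $W_w(x,y)$ be the number of walks of type $w$ from $x$ to $y$.

A \emph{$j$-diagram} on $w$ labels $j$ of the letters $\dd$ by $1,\dots,j$, does the same for $j$ of the letters $\ii$, and matches the remaining letters $\dd$ bijectively with the remaining letters $\ii$. A matched pair has weight $\mu$ if its $\dd$ comes first, and weight $1+\mu$ otherwise. Let $\Phi_j(w)$ be the sum, over all $j$-diagrams, of the product of these weights.

\begin{lemma}\label{lem:walk}
Fix $w$. Let $x,y$ be typical and let $j=j(x,y)$. If $j>h$, then $W_w(x,y)=0$. Otherwise $W_w(x,y)=\Ot(n^{h-j})$, and if the pair is separated, then
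\[
W_w(x,y)=(\Phi_j(w)+o(1))\,\kappa^{h-j}.
\]
\end{lemma}
\begin{proof}
The first claim is clear, so let $j\le h$. Fix a shortest script $A$ from $x$ to $y$. It has $j$ deletions and $j$ insertions. Let $B$ be any script of type $w$ from $x$ to $y$, and form the $3\ell$-clusters of $A$ and $B$ together. Call a cluster \emph{free} if it contains no edit of $A$.

By Lemma~\ref{lem:rigid}, $B$ has at least as many edits as $A$ in every cluster, since otherwise an exchange would shorten $A$. It also has at least two edits in every free cluster. So there are at most $h-j$ free clusters. The number of scripts $B$ with $g$ free clusters is $\Ot(n^g)$: once one site in each free cluster is chosen, every other site has $O(\ell)$ possibilities. This proves the second claim.

Now let the pair be separated. Reversing all walks reverses $w$ and exchanges its two letters, which does not change $\Phi_j(w)$. We may therefore assume that the sites of $A$ are pairwise more than $\ell^2$ apart. By \eqref{eq:sizes},
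\begin{equation}\label{eq:choices}
|D_1(x)|=(\mu+o(1))\kappa,\qquad |I_1(x)|=(1+\mu+o(1))\kappa .
\end{equation}

\emph{Upper estimate.} Scripts with fewer than $h-j$ free clusters contribute $\Ot(n^{h-j-1})$ walks. Suppose that $B$ has exactly $h-j$ free clusters. Clusters have diameter $O(\ell)$, so each non-free cluster consists of one edit of $A$ and one edit of $B$ with the same effect. Each free cluster consists of two edits, the second of which cancels the first. Thus $B$ defines a $j$-diagram. It also defines, for each matched pair, the string of $D_1(x)\cup I_1(x)$ that the first edit of the pair would produce on its own.

These data determine the walk. Indeed, each string of the walk arises from $x$ by simultaneous single edits more than $3\ell$ apart, whose individual results are known. Two single edits of $x$ with the same result differ by a shift along a run, hence by at most $\ell+1$ cells, and such shifts do not interfere with one another. By \eqref{eq:choices}, there are $(\Phi_j(w)+o(1))\kappa^{h-j}$ possibilities for the data.

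\emph{Lower estimate.} For each string of $D_1(x)\cup I_1(x)$, fix one edit that produces it. Choose a $j$-diagram, and for each matched pair choose one of these edits, of the kind given by the first letter of the pair. Require the chosen sites and the sites of $A$ to be pairwise more than $\ell^2$ apart. This excludes only $\Ot(n^{h-j-1})$ choices. Each remaining choice gives a script from $x$ to $y$, in which the labeled letters perform $A$ and each matched pair performs its edit and later undoes it. Different choices give different scripts.

Suppose that two such scripts give the same walk, and consider the first step at which they differ. The two edits have the same effect on a string whose runs have length $O(\ell)$, so their sites are within $O(\ell)$ of each other. If either is an edit of $A$, or undoes an earlier edit, the spacing forces the other to be the same edit. Otherwise both act on an untouched part of $x$ and represent the same string of $D_1(x)\cup I_1(x)$, so again they coincide. Hence the walks are distinct.
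\end{proof}

Let $\sfD$ be the $0$--$1$ matrix that sends a string $x$ to the sum of the strings in $D_1(x)$, and put
\[
\sfA=\sfD/\sqrt\kappa,\qquad \sfN=\sfA^\top\sfA .
\]
Unless stated otherwise, $\sfN$ acts on strings of length $n$. Thus $\sfN(x,y)=|D_1(x)\cap D_1(y)|/\kappa$.

\begin{theorem}\label{thm:entries}
Fix a polynomial $f$. Let $x,y$ be typical and let $j=j(x,y)$. Then $f(\sfN)(x,y)=\Ot(n^{-j})$, and this entry is zero if $j>\deg f$. If the pair is separated, then
\[
f(\sfN)(x,y)=\big(\E[f(Y)p_j(Y)]+o(1)\big)\,n^{-j}.
\]
\end{theorem}
\begin{proof}
We have $\sfN^h(x,y)=\kappa^{-h}W_{(\dd\ii)^h}(x,y)$. Extend $\Phi_j$ linearly to combinations of words. Lemma~\ref{lem:walk} gives the first two claims, and for a separated pair it gives $f(\sfN)(x,y)=\kappa^{-j}(\Phi_j(f(\dd\ii))+o(1))$.

Exchanging two adjacent letters changes the weight of a diagram only if they are matched with each other. Therefore
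\[
\Phi_j(u\,\ii\dd\,v)=\Phi_j(u\,\dd\ii\,v)+\Phi_j(uv),
\]
which means that $\Phi_j$ respects the relation $\ii\dd=\dd\ii+1$. Under this relation the falling factorial $(\dd\ii)_h$ equals $\dd^h\ii^h$. Counting diagrams,
\[
\Phi_j(\dd^h\ii^h)=(h)_j^2\,(h-j)!\,\mu^{h-j}=\frac{h!^2}{(h-j)!}\,\mu^{h-j}
\]
for $h\ge j$, and the value is zero for $h<j$. By Lemma~\ref{lem:meixner} the formula holds for $f(t)=(t)_h$, and these polynomials form a basis.
\end{proof}

The theorem gives little information about pairs that are not separated. The next lemma will allow us to disregard them.

\begin{lemma}\label{lem:closed}
Let $F$ be a symmetric matrix indexed by $\T$ with $|F(x,y)|\le n^{-j(x,y)}$, supported on adjacent pairs that are not separated. For every fixed $m$ and all $x\in\T$,
\[
|F^m(x,x)|=\Ot(n^{-m/2}).
\]
\end{lemma}
\begin{proof}
Fix $j_1,\dots,j_m\in\{1,\dots,s\}$ and let $J$ be their sum. It suffices to show that there are $\Ot(n^{J-m/2})$ sequences $x=x^0,x^1,\dots,x^m=x$ of typical strings in which each pair $(x^{t-1},x^t)$ is not separated and has $j(x^{t-1},x^t)=j_t$.

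For each $t$, take a shortest script from $x^{t-1}$ to $x^t$, and mark two of its edits whose sites are at most $\ell^2$ apart. Perform all these steps in succession as one script $B$ on $x$. This script has $2J$ edits and determines the sequence. The change of numbering moves each site by $O(1)$, so each marked pair lies in one $2\ell^2$-cluster of $B$.

Apply Lemma~\ref{lem:rigid} to $B$ and the empty script. Every cluster restores its interval, so it has a positive even number of edits. No cluster consists of a marked pair alone, because omitting that pair would shorten a shortest script. A cluster containing $g\ge1$ marked pairs thus has at least $\max(4,2g)\ge g+2$ edits. Summing over clusters shows that there are at most $J-m/2$ of them. The number of scripts with so few clusters is $\Ot(n^{J-m/2})$.
\end{proof}

\section{Lower bounds on the semidefinite relaxations}\label{sec:lower}
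We first obtain a positive semidefinite matrix with exactly prescribed entries on the edges and very small entries at all other pairs of distinct strings.

\begin{theorem}\label{thm:kernel}
Fix $0<\gamma<c_{q,s}$ and $\zeta\in(0,1)$, and put $\beta=\gamma n^{-s}$ and $\delta=n^{-1+\zeta/2}$. For all large $n$ there is a matrix $K\succeq0$, indexed by $\T$, such that
\[
K(x,x)=1,\qquad K(x,y)=-\beta\ \text{ if }1\le j(x,y)\le s,\qquad |K(x,y)|\le\delta\beta\ \text{ if }j(x,y)>s .
\]
\end{theorem}
\begin{proof}
Suppose that no such matrix exists. The symmetric matrices that satisfy the three conditions form a compact convex set, which then misses the positive semidefinite cone. By separation there is a matrix $M\succeq0$ of trace $1$ with
\begin{equation}\label{eq:sep}
1+\delta\beta R<\beta T .
\end{equation}
Here $T$ is the sum of $M(x,y)$ over adjacent pairs, and $R$ is the sum of $|M(x,y)|$ over pairs with $j(x,y)>s$. All sums run over ordered pairs in $\T$. Put
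\[
S=\sum_{x,y\text{ adjacent}}n^{-j(x,y)}|M(x,y)|,
\]
and let $S'$ be the part of this sum that comes from pairs that are not separated. Since $T\le n^sS$, inequality \eqref{eq:sep} gives
\begin{equation}\label{eq:R}
n^{-s-1}R\le n^{-\zeta/2}S .
\end{equation}
Also $|M(x,y)|\le\frac12(M(x,x)+M(y,y))$, so the sum of $|M(x,y)|$ over adjacent pairs is $O(n^{2s})$. By \eqref{eq:sep}, its sum over all pairs is $O(n^{2s+1})$. We now test $M$ against three positive semidefinite matrices.

\emph{Step 1: $S'=O(n^{-1/4})$.} Let $F(x,y)=n^{-j(x,y)}\sgn M(x,y)$ on adjacent pairs that are not separated, and let $F$ vanish elsewhere. Then $S'=\langle M,F\rangle$. Put $m=8s+6$ and $\tau=n^{-1/4}$. Every real $\lambda$ satisfies $\lambda\le\tau+\tau^{1-m}\lambda^m$, and so $F\preceq\tau I+\tau^{1-m}F^m$. Since $F^m\succeq0$, Lemma~\ref{lem:closed} bounds all of its entries by $\Ot(n^{-m/2})$. Therefore
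\[
S'\le\tau+\tau^{1-m}\,\Ot(n^{-m/2}\,n^{2s+1})=n^{-1/4}+\Ot(n^{-3/4}).
\]
Together with \eqref{eq:R}, this has the following consequence.
\begin{itemize}
\item[$(*)$] If $H(x,y)=\Ot(n^{-j(x,y)})$ on $\T\times\T$, then the pairs that are not separated, and the pairs with $j(x,y)>s$, contribute $o(1+S)$ to $\langle M,H\rangle$.
\end{itemize}

\emph{Step 2: $S\le C_0$ for a constant $C_0=C_0(q,s)$.} Now let $F(x,y)=n^{-j(x,y)}\sgn M(x,y)$ on all adjacent pairs, and let $F$ vanish elsewhere. Two strings $x,y$ with $j(x,y)=a$ are joined by a walk of type $\dd^a\ii^a$. Hence
\[
|F^2(x,y)|\le\sum_{a,b=1}^sn^{-a-b}\,W_{\dd^a\ii^a\dd^b\ii^b}(x,y).
\]
By Lemma~\ref{lem:walk}, the right side is always $\Ot(n^{-j(x,y)})$. On separated pairs it is at most $Cn^{-j(x,y)}$, where $C=C(q,s)\ge1$. By $(*)$, we get $\langle M,F^2\rangle\le2C(1+S)$ for large $n$. With $\eta=1/(2C)$,
\[
0\le\langle M,(I-\eta F)^2\rangle\le1-2\eta S+\eta(1+S).
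\]
Thus $S\le2C+1=:C_0$.

\emph{Step 3.} Fix $\epsilon>0$ and take $f$ from Lemma~\ref{lem:dual}. Then $f(\sfN)\succeq0$, and so is its restriction to $\T$. Let $T'$ be the sum of $M(x,y)$ over separated pairs with $j(x,y)=s$. Theorem~\ref{thm:entries} and $(*)$ give
\[
0\le\langle M,f(\sfN)\rangle\le1+\epsilon+\epsilon S-c_{q,s}n^{-s}T'+o(1).
\]
Moreover $n^{-s}|T-T'|\le S/n+S'=o(1)$. It follows that
\[
c_{q,s}\,n^{-s}T\le1+\epsilon(1+C_0)+o(1).
\]
On the other hand, \eqref{eq:sep} gives $\gamma n^{-s}T>1$. Choosing $\epsilon$ with $1+\epsilon(1+C_0)<c_{q,s}/\gamma$ yields a contradiction for large $n$.
\end{proof}

The smallness of $K$ on non-adjacent pairs means that conditioning on one codeword barely raises the weight of any other string. We can therefore condition many times.

\begin{theorem}\label{thm:lower}
Fix $\zeta\in(0,1)$. Uniformly for $1\le k\le n^{1-\zeta}$,
\[
\LS_k(L_{q,s,n})\ge(c_{q,s}-o(1))\,q^n/n^s .
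\]
\end{theorem}
\begin{proof}
Take $\gamma,\beta,\delta$ and $K$ as in Theorem~\ref{thm:kernel}, and extend $K$ by zeros outside $\T$. For large $n$ we have $1+\beta\le(1-\beta)^{-1}\le1+\delta$. Put $\beta_i=\beta(1+\delta)^{-i}$.

Let $\mathcal Z_i$ be the set of vectors $z\ge0$, supported on $\T$, for which there is an independent set $U$ such that $z=1$ on $U$, $z=0$ on the neighbors of $U$, and $z\le\beta_i$ elsewhere. We show by induction that $\mathcal Z_i\subseteq Q_i$. This holds for $i=0$ because $\beta\le1/2$.

Let $z\in\mathcal Z_{i+1}$, and obtain $\tilde z$ from $z$ by setting the coordinates in $U$ to zero. Define
\[
Z=zz^\top+\beta^{-1}\diag(\tilde z)\,K\diag(\tilde z)+\diag\big(z_x-z_x^2-\tilde z_x^2/\beta\big).
\]
The last matrix is nonnegative because $\tilde z_x\le\beta/(1+\beta)$. So $Z\succeq zz^\top$, and $Z$ has diagonal $z$. If $z_x\in\{0,1\}$, then $Z_x=z_xz$, and the conditions of Definition~\ref{def:LS} at $x$ follow from $z\in\mathcal Z_i\subseteq Q_i$.

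Suppose that $0<z_x<1$. Then $x$ is neither in $U$ nor adjacent to it. The vector $Z_x/z_x$ equals $1$ on $U\cup\{x\}$. At any other $y$ it equals $z_y(1+K(x,y)/\beta)$, which is zero if $y$ is adjacent to $x$ and lies in $[0,(1+\delta)z_y]$ otherwise. The vector $(z-Z_x)/(1-z_x)$ equals $1$ on $U$ and $0$ at $x$. At any other $y$ it lies in $[0,z_y/(1-\beta)]$. Both vectors thus belong to $\mathcal Z_i\subseteq Q_i$, and $z\in Q_{i+1}$.

In particular, $Q_k$ contains the vector that equals $\beta_k$ on $\T$ and zero elsewhere. Since $k\delta\to0$, \eqref{eq:atyp} shows that its weight is $(\gamma-o(1))q^n/n^s$. Finally let $\gamma\to c_{q,s}$.
\end{proof}

\section{A matching upper bound}\label{sec:upper}
Let $P$ be admissible in \eqref{eq:c}. If the eigenvalues of $\sfN$ were integers, then $P(\sfN)$ would be positive semidefinite and would certify the upper bound. They are not integers in general, but we show that a penalty term with negligible diagonal makes up for this.

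In this section $\sfA$ and $\sfN$ also act on strings of length $m=n-O(1)$, with $\kappa$ unchanged. On such strings, let $\Sigma$ be the $0$--$1$ matrix of the pairs at Hamming distance one, and put
\[
\Xi=\kappa^{-1}\Big(\diag\big((q-1)m+q-r(x)\big)+\Sigma\Big)-I .
\]
The absolute row sums of $\Xi$ are $O(1)$, and hence so is its operator norm.

\begin{lemma}\label{lem:comm}
We have $\sfA\sfA^\top=\sfN+I+\Xi$ and $\|\Xi\sfA-\sfA\Xi\|=O(n^{-1/2})$.
\end{lemma}
\begin{proof}
On the diagonal, the identity follows from \eqref{eq:sizes}. For $x\ne y$ it states that
\[
|I_1(x)\cap I_1(y)|=|D_1(x)\cap D_1(y)|+\Sigma(x,y).
\]
Let $a\le b$ be the first and last positions at which $x$ and $y$ differ. Consider the condition that $x_{t+1}=y_t$ for all $a\le t<b$. When it holds, $y_1\cdots y_{b-1}x_{b+1}\cdots x_m$ is a common subsequence and $x_1\cdots x_by_b\cdots y_m$ is a common supersequence. The condition with $x$ and $y$ exchanged gives a second string of each kind.

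There are no others. Indeed, $x$ and $y$ agree outside the stretch between the two deleted or inserted positions, and inside it one is a shift of the other. This stretch contains $[a,b]$, which forces one of the two conditions and the corresponding string. When both conditions hold, the two supersequences differ at position $a$. So do the two subsequences, unless $a=b$, in which case both conditions hold vacuously and the subsequences coincide. This proves the identity.

For the estimate, it suffices to show that the commutators of $\sfD$ with $\kappa$ times the diagonal part of $\Xi$, and with $\Sigma$, have norm $O(n)$. A deletion changes $m$ and $r(x)$ by $O(1)$. So the first commutator has bounded entries, with $O(n)$ nonzero ones in each row and column.

For the second, write $\sfD=\sum_i\sfD_i$, where $\sfD_i$ deletes the $i$th symbol if it begins a run and gives zero otherwise. Write $\Sigma=\sum_t\Sigma_t$, where $\Sigma_t$ changes the $t$th symbol. These summands have bounded norm. A substitution outside positions $i-1$ and $i$ commutes with $\sfD_i$, up to renumbering. Thus $\Sigma\sfD_i-\sfD_i\Sigma$ is a sum of at most three bounded terms, and summing over $i$ completes the proof.
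\end{proof}

\begin{lemma}\label{lem:psd}
Fix $\epsilon>0$ and a monic polynomial $P$ that is nonnegative on $\mathbb Z_+$. There is a constant $\Gamma\geq 0$ such that $P(\sfN)+\epsilon I+\Gamma\,\Xi^2\succeq0$ for all large $n$.
\end{lemma}
\begin{proof}
Call $\lambda\in\mathbb R$ a \emph{limit eigenvalue} if, for some fixed $i\ge0$ and along some sequence $n\to\infty$, there are unit vectors $\phi$ indexed by $\Fq^{n-i}$ with
\[
(\sfN-\lambda)\phi\to0,\qquad\Xi\phi\to0 .
\]
Since $\sfN\succeq0$, limit eigenvalues are nonnegative.

\emph{Every limit eigenvalue is an integer.} It suffices to show that $\lambda-1$ is a limit eigenvalue whenever $\lambda>0$ is one. Project $\phi$ onto the spectral subspace of $\sfN$ for $[0,\lambda+1]$ and normalize. This changes $\phi$ by $o(1)$. Since $\sfA$ is bounded on that subspace, we now have $\sfA(\sfN-\lambda)\phi\to0$. Also $\|\sfA\phi\|^2\to\lambda$. By Lemma~\ref{lem:comm},
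\[
\|\Xi\sfA\phi\|^2=\langle\sfA\phi,\sfA\Xi^2\phi\rangle+o(1)=\langle\sfN\phi,\Xi^2\phi\rangle+o(1)\to0
\]
and
\[
(\sfN-\lambda+1)\sfA\phi=\sfA(\sfN-\lambda)\phi-\Xi\sfA\phi\to0 .
\]
The vectors $\sfA\phi/\|\sfA\phi\|$ are as required.

\emph{$\Xi$ nearly commutes with spectral cutoffs.} Put $\Delta=\Xi\sfA-\sfA\Xi$ and $B=(I+\sfN)^{-1}$. Then
\[
\Xi B-B\Xi=B(\sfN\Xi-\Xi\sfN)B=B(\Delta^\top\sfA-\sfA^\top\Delta)B .
\]
As $\|\sfA B\|\le1$, this has norm $O(n^{-1/2})$. A continuous function $g$ of compact support on $[0,\infty)$ is a uniform limit of polynomials in $1/(1+t)$. Therefore
\begin{equation}\label{eq:cut}
\|\Xi\,g(\sfN)-g(\sfN)\,\Xi\|\to0 .
\end{equation}

Suppose now that the lemma fails. Since $P$ is bounded below on $[0,\infty)$, letting $\Gamma\to\infty$ gives a sequence $n\to\infty$ and unit vectors $\psi$ with $\Xi\psi\to0$ and $\langle\psi,P(\sfN)\psi\rangle<-\epsilon$. The spectral measure of $\sfN$ at $\psi$ then gives mass bounded away from zero to the compact set $\Omega=\{t\ge0:P(t)\le-\epsilon/2\}$. By compactness, there is a point $\lambda\in\Omega$ none of whose neighborhoods has mass tending to zero.

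Let $g$ equal $1$ near $\lambda$ and be supported in a short interval around $\lambda$. Along a subsequence, $\|g(\sfN)\psi\|$ is bounded away from zero, and $\Xi g(\sfN)\psi\to0$ by \eqref{eq:cut}. Normalizing these vectors, shrinking the interval and passing to a diagonal sequence shows that $\lambda$ is a limit eigenvalue. So $\lambda\in\mathbb Z_+$, which contradicts $P(\lambda)<0$.
\end{proof}

\begin{theorem}\label{thm:upper}
We have $\vartheta(L_{q,s,n})\le(c_{q,s}+o(1))\,q^n/n^s$.
\end{theorem}
\begin{proof}
Let $P$ be admissible in \eqref{eq:c}, let $\epsilon>0$, and put $H=P(\sfN)+\epsilon I+\Gamma\Xi^2$, with $\Gamma$ from Lemma~\ref{lem:psd}. If $s=1$, take $\Gamma=0$ instead; this is allowed because $P\ge0$ on $[0,\infty)$. Then $H\succeq0$. Moreover $H(x,y)=0$ when $j(x,y)>s$, since $\Xi^2$ is supported on pairs with $j(x,y)\le2$.

For typical $x$ we have $\Xi(x,x)=o(1)$, and hence $\Xi^2(x,x)=o(1)$. Theorem~\ref{thm:entries} gives
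\[
H(x,x)=\E P(Y)+\epsilon+o(1).
\]
Let $v=H\one$. By \eqref{eq:sizes}, the number of walks of type $(\dd\ii)^h$ that start at $x$ is $O(n^{2h})$. For typical $x$ it is $(1+o(1))(\kappa n)^h$, because each step changes the number of runs by at most two. So $v_x=O(n^s)$ for all $x$, and $v_x=(1+o(1))n^s$ for typical $x$. It follows that $\one^\top v=(1+o(1))q^nn^s$. By the Cauchy--Schwarz inequality, $H\succeq vv^\top/\one^\top v$.

Let $X$ be feasible for $\vartheta$. Define $X'(x,y)=X(x,y)/(v_xv_y)$ on $\T\times\T$, and let $X'$ vanish elsewhere. Then $X'\succeq0$. Writing $\one_\T$ for the indicator of $\T$,
\[
\frac{\one_\T^\top X\one_\T}{\one^\top v}\le\langle X',H\rangle=\sum_{x\in\T}\frac{X(x,x)H(x,x)}{v_x^2}\le\frac{\E P(Y)+\epsilon+o(1)}{n^{2s}} .
\]
Since $X\succeq0$ has trace $1$, we also have
\[
(\one^\top X\one)^{1/2}\le(\one_\T^\top X\one_\T)^{1/2}+|\Fq^n\setminus\T|^{1/2}.
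\]
By \eqref{eq:atyp}, $\vartheta(L_{q,s,n})\le(\E P(Y)+\epsilon+o(1))q^n/n^s$. Take the infimum over $P$ and $\epsilon$.
\end{proof}

Lemma~\ref{lem:chain} and Theorems~\ref{thm:lower} and~\ref{thm:upper} combine to give our main result.

\begin{corollary}\label{cor:main}
Fix $q\ge2$, $s\ge1$ and $\zeta\in(0,1)$. As $n\to\infty$, each of
\[
\vartheta(L_{q,s,n}),\qquad\vartheta'(L_{q,s,n}),\qquad\LS_k(L_{q,s,n})\quad(1\le k\le n^{1-\zeta})
\]
equals $(c_{q,s}+o(1))q^n/n^s$. In particular $|\mathcal C^*_{q,s,n}|\le(c_{q,s}+o(1))q^n/n^s$, and every hypergraph with line graph $L_{q,s,n}$ has fractional matching number at least $(c_{q,s}-o(1))q^n/n^s$.
\end{corollary}

\section{Evaluation of the constant and numerical results}\label{sec:num}
Lower bounds on $c_{q,s}$ come from quadrature rules. Suppose that finitely many weights $w_t\ge0$, $t\in\mathbb Z_+$, satisfy
\begin{equation}\label{eq:quad}
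\sum_tw_t\,(t)_h=h!\,\mu^h\qquad(0\le h<s).
\end{equation}
For an admissible $P$, the polynomial $P(t)-(t)_s$ has degree less than $s$. Hence
\begin{equation}\label{eq:cert}
\E P(Y)=s!\,\mu^s-\sum_tw_t\,(t)_s+\sum_tw_tP(t).
\end{equation}
The last sum is nonnegative, so any admissible $P$ that vanishes on the support of $w$ is optimal.

\begin{theorem}\label{thm:const}
For all $q\ge2$ and $s\ge1$,
\[
\frac{q-1}{q+1}\,s!\Big(\frac q{q^2-1}\Big)^s\le c_{q,s}\le\bar c_{q,s}\le(s+1)\,s!\Big(\frac q{q^2-1}\Big)^s .
\]
Moreover, $c_{q,s}=s!/(q-1)^s$ if and only if $s\le q$.
\end{theorem}
\begin{proof}
For the first inequality, define $\xi_t$ by
\[
\sum_{t\ge0}\xi_tz^t=\frac{(z-1)^s}{(1-z/q^2)^{s+1}} .
\]
Differentiating at $z=1$ shows that $\sum_t\xi_tP(t)=s!(1-q^{-2})^{-s-1}$ for every monic $P$ of degree $s$. On the circle $|z|=q$ we have $|z-1|=q|1-z/q^2|$ and $|1-z/q^2|\ge\theta$. Cauchy's estimate gives
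\[
|\xi_t|\le q^{s-t}/\theta=q^s\theta^{-2}\Pr(Y=t).
\]
So an admissible $P$ has $\E P(Y)\ge\theta^2q^{-s}s!(1-q^{-2})^{-s-1}$, which is the stated bound.

The minimum in \eqref{eq:CK} is attained at some $b\le s/2$. Put $e=s-2b$. If the distribution of $Y$ is reweighted by $(Y)_e/(e!\mu^e)$, then $Y-e$ takes the value $u$ with probability $\binom{u+e}{e}\theta^{e+1}q^{-u}$. The monic orthogonal polynomial $g$ of degree $b$ for this negative binomial distribution has mean square $b!\,(e+b)!\,(q\mu^2)^b/e!$ \cite[Sec.~9.10]{KLS}. The admissible polynomial $P(t)=(t)_e\,g(t-e)^2$ therefore has mean $(s-b)!\,b!\,q^b\mu^s$. This proves the second inequality. The third follows from $\max_b\binom sbq^{-b}\ge(1+1/q)^s/(s+1)$.

If $s>q$, the choice $b=1$ gives $c_{q,s}\le(s-1)!\,q\mu^s<s!\mu^s$. If $s\le q$, put
\[
w_t=\sum_{h=t}^{s-1}(-1)^{h-t}\binom ht\mu^h\qquad(0\le t<s).
\]
These weights satisfy \eqref{eq:quad}, by binomial inversion. The ratio of the absolute values of consecutive terms is at most $(s-1)\mu\le1$, so $w_t\ge0$. The polynomial $(t)_s$ vanishes on the support of $w$. It is therefore optimal, and its mean is $s!\mu^s$.
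\end{proof}

Table~\ref{tab} lists some values with $s>q$. Each is exact and can be verified by hand from \eqref{eq:quad} and \eqref{eq:cert}. For binary codes with $s\le5$, the bound of Cullina and Kiyavash is already as strong, to first order, as the relaxations in Corollary~\ref{cor:main}. The last two rows improve on it. The gain there comes from polynomials that are negative between consecutive integers, and hence from Lemma~\ref{lem:psd}.

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{cc|ccc|ll}
$q$&$s$&$s!/(q-1)^s$&$\bar c_{q,s}$&$c_{q,s}$&roots of an optimal $P$&weights at the distinct roots\\\hline
2&3&6&4&4&$0,3,3$&$\frac23,\frac13$\\
2&4&24&12&12&$0,1,5,5$&$\frac25,\frac12,\frac1{10}$\\
2&5&120&48&48&$0,2,2,7,7$&$\frac47,\frac25,\frac1{35}$\\
2&6&720&192&176&$0,1,3,4,9,10$&$\frac{64}{135},\frac{19}{54},\frac5{63},\frac4{45},\frac1{270},\frac2{945}$\\
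3&4&$\frac32$&$\frac98$&1&$0,1,3,4$&$\frac{31}{48},\frac7{24},\frac1{24},\frac1{48}$
\end{tabular}
\caption{The coefficient of $q^n/n^s$ in the bound of~\cite{KK}, in the bound of~\cite{CK}, and in Corollary~\ref{cor:main}, with certificates for the last.}\label{tab}
\end{table}

\section{Discussion}\label{sec:disc}
Kulkarni and Kiyavash observed that the deletion and insertion hypergraphs describe the same codes but lead to different bounds. Corollary~\ref{cor:main} and Theorem~\ref{thm:const} show that, for $s\le q$, the deletion hypergraph is asymptotically the best choice among all hypergraphs with line graph $L_{q,s,n}$. For a single deletion, the factor $q/(q-1)$ between their bound and the guarantee of Tenengolts cannot be reduced from above by any relaxation in Corollary~\ref{cor:main}. For $s>q$, these relaxations improve \eqref{eq:CK} by a factor of at most $3(s+1)$.

Our results have three limitations. First, the solutions in Section~\ref{sec:lower} are fractional, and we do not know whether codes of comparable size exist for general $q$ and $s$. Second, we determine only the leading term for fixed $s$. We say nothing about the exact optimality of the Varshamov--Tenengolts codes, or about the rate when $s$ is proportional to $n$. Third, the solutions obtained by conditioning on several strings in different orders need not agree. The lower bound therefore does not cover the higher levels of the Lasserre hierarchy, and whether a fixed level of that hierarchy can beat $c_{q,s}$ is left open.

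In summary, for a fixed alphabet and a fixed number of deletions, the Lov\'asz number, Schrijver's bound and the first $n^{1-\zeta}$ Lov\'asz--Schrijver rounds have the same leading term. Its coefficient is the value of a one-variable moment problem, and it coincides with the constant of Kulkarni and Kiyavash precisely when $s\le q$.

\end{document}
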